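# FINITE-SAMPLE EXPRESSIVITY AT DEPTH TWO TAKES ONE SHARED PARAMETER PER DATA POINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang et al. (2017) gave a depth-two ReLU network with $2n+d$ parameters that fits any real labels on any $n$ distinct points in $\mathbb{R}^d$. Their count relies on sharing weights between units. We ask how far it can be lowered.

If weights may be shared or frozen, the answer is essentially $n$ in every dimension. We construct a fixed depth-two network of width $O(n^3d)$ that fits every such sample, in which each weight is a constant or a copy of one of $n+1$ parameters. If weights may be linear functions of the parameters, exactly $n$ parameters suffice, and no smaller number does.

Without sharing, a fixed depth-two network needs at least $2n+d-6$ parameters for $n\ge3$, however many frozen weights it has. If its zero pattern may instead depend on the data, then $2n$ nonzero input weights and biases always suffice, and $2n-4$ are sometimes necessary. None of these counts assumes general position or separation.

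## 1 INTRODUCTION

Zhang et al. (2017) showed that standard networks can fit random labels. They supported their experiments with a theorem, which they summarized by saying that depth two can express any labeling once there are more parameters than data points.

The theorem falls short of this summary. It uses $2n+d$ parameters, so it spends two on each point and one on each input dimension. Moreover, all its hidden units share one weight vector. With that vector counted once per unit, the network has about $nd$ weights, like the earlier construction of Livni et al. (2014).

Is the summary true as stated? And how much of the saving is due to weight sharing?

### 1.1 OUR CONTRIBUTIONS

Throughout, networks have depth two and ReLU activations, and samples are arbitrary sets of distinct points.

**One parameter per point.** The summary is true if frozen weights and polynomial width are allowed.

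*A fixed network with $n+1$ shared parameters can represent any function on any $n$ points in $\mathbb{R}^d$.*

Only $n-1$ biases and two output weights are trained. With linear sharing we reach the optimal count $n$, using coefficients of polynomial size.

**Sparsity can replace sharing.** Any labeled sample is fit by an ordinary network with output weights $\pm1$ and at most $2n$ other nonzero weights. Up to four weights, points on a line are the hardest sample in every dimension.

**A barrier at $2n+d$.** A fixed network without sharing cannot improve on the count of Zhang et al. by more than six. If it also has no nonzero frozen input weights, the order $nd$ of Livni et al. is optimal.

Table 1: The cost of fitting all samples of size $n\ge3$ in $\mathbb{R}^d$. The $O(nd)$ entries are due to Livni et al. The others are proved here.

| setting | lower bound | upper bound |
|---|---|---|
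| linear sharing | $n$ | $n$ |
| plain sharing, frozen weights allowed | $n$ | $n+1$ |
| no sharing, zero pattern depends on the data | $2n-4$ | $2n$ |
| no sharing, frozen weights allowed | $2n+d-6$ | $O(nd)$ |
| no sharing, frozen input weights all zero | $(n-2)d$ | $O(nd)$ |

### 1.2 RELATED WORK

Most sharp results at depth two assume general position. Baum (1988) fit binary labels with about $n/d$ threshold units. For real labels, Bubeck et al. (2020) used $4\lceil n/d\rceil$ ReLUs, and Matena & Raffel (2022) used $2\lceil n/(d+1)\rceil$. Nakhleh & Nowak (2025) bound the number of nonzero weights under the same assumption. Our sparse construction borrows the device of fitting a block of points with a difference of ReLUs. The new step is to find suitable blocks in every sample. For arbitrary samples, the best earlier counts that we know of are $2n+d-O(1)$ with sharing and $O(nd)$ without it.

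Deeper networks can memorize with $o(n)$ parameters when labels are discrete and points are separated (Park et al., 2021; Vardi et al., 2022). Without separation, even binary labels require $n/2-O(1)$ parameters (Sontag, 1997; see also Siegel, 2023). Models that are linear in their parameters cannot match our count. By the Mairhuber–Curtis theorem, no $n$ continuous features interpolate on all $n$-point samples when $n,d\ge2$.

Training in a fixed subspace of weight space was studied empirically by Li et al. (2018), and for function approximation by S. Zhang (2026). Two older ideas enter our shared constructions. Karlin (1973) showed that $n$ values on a line can be interpolated with slopes $\pm c$ and at most $n-2$ breakpoints. Together with a trainable direction, this already gives about $n+d$ linearly shared parameters. Using a shift to choose among stored functions is familiar from Maiorov & Pinkus (1999), who designed a special activation for the purpose. Here the choice is made by ReLUs in one hidden layer, and it costs no parameter of its own.

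## 2 COUNTING PARAMETERS

Let $\sigma(t)=\max\{t,0\}$. A network of width $m$ computes

$$f(x)=w_0+\sum_{j=1}^m w_j\,\sigma(\langle a_j,x\rangle-b_j).$$

Its *weights* are the $w_j$, the biases $b_j$, and the entries of the $a_j$, which we call input weights. An *architecture* with $p$ parameters fixes $m$ and specifies every weight as a function of $\theta\in\mathbb{R}^p$. We distinguish three kinds, each a special case of the one before.

- **Linear sharing**: each weight is an affine function of $\theta$.
- **Plain sharing**: each weight is either a constant (*frozen*) or equal to a coordinate of $\theta$.
- **No sharing**: in addition, each coordinate of $\theta$ is used only once.

An architecture is *$(n,d)$-expressive* if for all distinct $x_1,\dots,x_n\in\mathbb{R}^d$ and all $y\in\mathbb{R}^n$, some $\theta$ satisfies $f_\theta(x_i)=y_i$ for every $i$. Frozen weights depend only on $n$ and $d$, so they carry no information about the sample. The network of Zhang et al. is $(n,d)$-expressive with plain sharing.

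## 3 EXPRESSIVITY WITH SHARED WEIGHTS

Let $n\ge2$ and $d\ge1$.

**Theorem 1.** *There is an $(n,d)$-expressive architecture with linear sharing, width $O(n^3d)$ and exactly $n$ parameters. Its defining coefficients have magnitude at most $\mathrm{poly}(n,d)$. If the points lie in the unit ball at pairwise distance at least $\delta$, and all $|y_i|\le1$, then one can take $\|\theta\|_\infty\le\mathrm{poly}(n,d)/\delta$.*

**Theorem 2.** *There is an $(n,d)$-expressive architecture with plain sharing, width $O(n^3d)$ and $n+1$ parameters. All its input weights are frozen.*

The proofs are in Sections A and B. In both, the network stores $O(n^2d)$ projections to the line, one of which suits any given sample. The rough value of a parameter selects a projection and a piecewise linear profile. Its exact value positions that profile to fit a label. The overall scale must also fit a label, and we arrange this by starting at the steepest part of the data.

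The size bounds in Theorem 1 show that the saving does not depend on enormous weights. We make no such claim for Theorem 2, whose frozen weights are very large.

For two-class problems the same method meets Sontag's lower bound up to an additive constant.

**Corollary 1.** *There is an architecture with linear sharing, width $O(n^3d)$ and $\lfloor n/2\rfloor+2$ parameters that realizes every strict sign pattern on any $n$ distinct points in $\mathbb{R}^d$.*

## 4 THE ROLE OF WEIGHT SHARING

Suppose now that nothing is shared, but that we pay only for nonzero weights.

**Theorem 3.** *Any real labels on any $n$ distinct points in $\mathbb{R}^d$ are fit by a network with $w_0=0$, all other $w_j=\pm1$, and at most $2n$ nonzero input weights and biases in total.*

The proof, in Section C, rests on a geometric fact. Every finite set, however degenerate, has an affine basis that a halfspace separates from the remaining points.

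Section D proves the following lower bounds.

**Theorem 4.** *Let $n\ge3$.*

1. *An $(n,d)$-expressive architecture with linear sharing has $p\ge n$ and width at least $n-2+\lfloor(d-1)/(p+1)\rfloor$.*
2. *An $(n,d)$-expressive architecture with no sharing has $p\ge2n+d-6$. If all its frozen input weights are zero, then $p\ge(n-2)d$.*
3. *For some labeled sample of size $n$ in $\mathbb{R}^d$, every network that fits it has at least $2n-4$ nonzero input weights and biases.*

In particular, for fixed $n$, the widths in Theorems 1 and 2 must grow linearly with $d$.

## 5 CONCLUSION

With sharing and frozen weights, depth two reaches full finite-sample expressivity at one parameter per label, whatever the input dimension. Without sharing, two per label are needed, and two suffice if the wiring may adapt to the data. We have not determined whether plain sharing needs $n$ or $n+1$ parameters. The gap in the fourth row of Table 1 and the best dependence of the width on $n$ also remain open.

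## A PROOF OF THEOREM 1

We first prove a variant of Karlin's theorem with bounded shifts. For $T>0$, let $\mathrm{clip}(t)$ be the point of $[-2T,2T]$ nearest to $t$. The ten *profiles* are

$$\pm\mathrm{clip}(t),\qquad \pm2\sigma(\pm t),\qquad \pm4\sigma(\pm t).$$

**Lemma 1.** *Let $-T\le t_1<\dots<t_n\le T$ and $r\in\mathbb{R}^n$. There are $c\ge0$, profiles $\psi_1,\dots,\psi_{n-1}$ and shifts $|\beta_j|\le3T$ such that $r_i=c\sum_j\psi_j(t_i-\beta_j)$ for all $i$.*

*Proof.* Put

$$c=\max_{i<n}\max\left\{\frac{|r_{i+1}-r_i|}{t_{i+1}-t_i},\ \frac{|r_i|}{2T},\ \frac{|r_{i+1}|}{2T}\right\}.$$

The case $c=0$ is trivial, so rescale $r$ to make $c=1$. Let $i$ attain the maximum. Then $(r_i,r_{i+1})$ lies on the boundary of the hexagon

$$\{(\xi,\xi'):\ |\xi|,|\xi'|\le2T,\ |\xi'-\xi|\le t_{i+1}-t_i\}.$$

As $\beta$ runs from $-3T$ to $3T$, the point $(\mathrm{clip}(t_i-\beta),\mathrm{clip}(t_{i+1}-\beta))$ traverses the three edges with $\xi'\ge\xi$. Its negative traverses the other three. Hence one profile fits both $r_i$ and $r_{i+1}$. Subtract it. The residual vanishes at these two points, and its difference quotients lie in $[-2,2]$.

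Now move to the right, starting at $l=i+1$. Suppose the sum of the ramps added so far matches the residual at $t_i,\dots,t_l$ and has slope $s\in\{0,\pm2\}$ on $[t_l,\infty)$. Choose $s'\in\{\pm2\}\setminus\{s\}$ so that the next difference quotient lies between $s$ and $s'$. For some $\beta\in[t_l,t_{l+1}]$, adding $(s'-s)\sigma(t-\beta)$ fits $t_{l+1}$ and changes nothing to the left of $\beta$.

Treat the points to the left of $t_i$ in the same way, with reflected ramps. This uses $1+(n-2)$ profiles. □

Put $D=d+1$, $K=4Dn(n+10)$ and $\eta=1/(512K^6)$. Write $\|z\wedge z'\|$ for the area of the parallelogram spanned by $z$ and $z'$.

**Lemma 2.** *There are $u_k,v_k\in\mathbb{R}^D$, $k\le K$, of norm at most one, with the following property. For any linearly independent $z,z'$, fewer than $4D$ indices $k$ fail to satisfy both*

$$|\langle v_k,z\rangle|\ge\eta\|z\|,\qquad |\langle u_k,z\rangle\langle v_k,z'\rangle-\langle u_k,z'\rangle\langle v_k,z\rangle|\ge\eta\|z\wedge z'\|.\tag{1}$$

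*Proof.* By Gram–Schmidt it suffices to treat orthonormal pairs. Draw all $u_k,v_k$ as independent standard Gaussian vectors. Their squared norms have expected sum $2KD\le K^2/2$. So all norms are at most $K$ with probability at least $1/2$.

Let $\varepsilon=1/(512K^4)$, and fix an orthonormal pair. Given $g=(\langle v_k,z\rangle,\langle v_k,z'\rangle)$, the determinant in (1) is a centered Gaussian with standard deviation $\|g\|$, and $\mathbb{E}\|g\|^{-1}=\sqrt{\pi/2}$. Hence each left side in (1) is below $2\varepsilon$ with probability at most $2\varepsilon$. Call $k$ *poor* for the pair if either is below $2\varepsilon$.

The orthonormal pairs have an $\varepsilon/(4K^2)$-net of size at most $(16K^2/\varepsilon)^{2D}$. The probability that some net point has $4D$ poor indices is at most

$$(16K^2/\varepsilon)^{2D}(4K\varepsilon)^{4D}=(256K^4\varepsilon)^{2D}<1/2.$$

Fix an outcome in which this does not happen and all norms are at most $K$. Moving a pair to its nearest net point changes each left side by at most $\varepsilon$. Thus, for every orthonormal pair, both left sides are at least $\varepsilon$ with fewer than $4D$ exceptions. Finally, divide all vectors by $K$. □

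*Proof of Theorem 1.* Take $T=1/\eta$. Keep each profile unchanged on $[-4T,4T]$, continue it linearly to zero at $\pm5T$, and set it to zero beyond. Lemma 1 is unaffected.

Each profile now has the form $\psi(t)=\sum_q\lambda_q\sigma(t-\tau_q)$ with at most six terms, where $\sum\lambda_q=\sum\lambda_q\tau_q=0$. Since $\sigma(t)=(t+|t|)/2$,

$$\sum_q\lambda_q\sigma(A-\tau_qB)=\begin{cases}|B|\,\psi(A/B),&B\ne0,\\0,&B=0.\end{cases}\tag{2}$$

**The network.** A *mode* consists of an index $k$ and a profile. Number the modes $\mu=1,\dots,10K$, and write $u_\mu,v_\mu,\psi_\mu$ for their data. Put $o_\mu=20T\mu$, $z=(x,1)$ and $t_\mu(x)=\langle u_\mu,z\rangle/\langle v_\mu,z\rangle$.

The parameters are $c,\theta_1,\dots,\theta_{n-1}$. For each $j$ and $\mu$, include the units (2) for $\psi_\mu$ with

$$A=c\langle u_\mu,z\rangle+(c\,o_\mu-\theta_j)\langle v_\mu,z\rangle,\qquad B=c\langle v_\mu,z\rangle.$$

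Input weights and biases are linear in the parameters, and output weights are frozen. All coefficients are polynomially bounded, and the width is at most $60K(n-1)$. For $c>0$ the network computes

$$f(x)=c\sum_{j=1}^{n-1}\sum_\nu|\langle v_\nu,z\rangle|\;\psi_\nu\big(t_\nu(x)+o_\nu-\theta_j/c\big),\tag{3}$$

where terms with $\langle v_\nu,z\rangle=0$ are zero.

**Choosing a projection.** Fix a sample. The vectors $z_i=(x_i,1)$ are pairwise linearly independent. Suppose that $\theta_j=c(o_\mu+\beta)$ with $|\beta|\le3T$. A mode $\nu\ne\mu$ can contribute to the $j$-th inner sum at $x_i$ only if

$$|t_\nu(x_i)+o_\nu-o_\mu|<8T.\tag{4}$$

This forces $|t_\nu(x_i)|>T$. By Lemma 2, that happens for fewer than $40D$ modes $\nu$ for each $i$. Each such pair $(\nu,i)$ satisfies (4) for at most one $\mu$.

Discard the indices $k$ of these modes $\mu$. Also discard every $k$ that violates (1) for some ordered pair $(z_i,z_l)$. We have discarded at most $40Dn+4Dn(n-1)<K$ indices, so some $k$ remains.

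**Fitting.** For this $k$, the numbers $t_i=\langle u_k,z_i\rangle/\langle v_k,z_i\rangle$ are distinct and lie in $[-T,T]$. On the sample, each inner sum in (3) can be made equal to $|\langle v_k,z_i\rangle|\,\psi(t_i-\beta)$, for any profile $\psi$ and any $|\beta|\le3T$. Sort the $t_i$ and apply Lemma 1 to $r_i=y_i/|\langle v_k,z_i\rangle|$. If it gives $c=0$, set all parameters to zero.

For the size bound, note that $1\le\|z_i\|\le\sqrt2$ and $\|z_i\wedge z_l\|\ge\|x_i-x_l\|$. By (1), $|r_i|\le T$ and $|t_i-t_l|\ge\eta\delta/2$. Hence $c\le4T^2/\delta$ and $|\theta_j|\le(200K+3)Tc$. □

*Proof of Corollary 1.* Use the same construction with $c$ frozen at $1$ and with $\lfloor n/2\rfloor$ parameters $\theta_j$. Replace the profiles by the two spikes $\pm(\sigma(t+\rho)-2\sigma(t)+\sigma(t-\rho))$, and let $\rho$ and $w_0$ be parameters. All weights remain affine in the parameters, and the choice of $k$ remains valid for $0<\rho\le T$.

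Take $\rho$ smaller than every gap between the $t_i$. Center a spike of the correct sign at each point of a smaller class, and give unused spikes the shift $3T$. Choose $w_0$ sufficiently small, with the sign of the other class. □

## B PROOF OF THEOREM 2

Plain sharing does not allow an offset to be added to a parameter, so we select modes by scale instead. Define three piecewise linear functions by their vertices, each vanishing outside the listed range:

- $\psi_1$ has vertices $(1,0),(16,15),(17,0)$, so $\psi_1(t)=t-1$ on $[1,16]$.
- $\psi_2$ has vertices $(1,0),(2,2),(4,0)$, so $\psi_2(t)=4-t$ on $[2,4]$.
- $\psi_3$ has vertices $(1,0),(2,-1),(16,13),(17,0)$, so $\psi_3(t)=t-3$ on $[2,16]$.

In this section the profiles are the twelve functions $\pm\psi_e(\pm t)$. All are $15$-Lipschitz.

**Lemma 3.** *There are constants $0<\eta\le1\le S$ and a function $\varphi(x,b)=\sum_q\pm\sigma(\langle a_q,x\rangle-b)$ with $O(n^2d)$ terms, depending only on $n$ and $d$, with the following property. Given $x_0=0$ and at most $n$ distinct nonzero points $x_i$, there is a unit vector $u$ such that, with $t_i=\langle u,x_i\rangle$:*

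1. *$|t_i-t_l|\ge\eta\|x_i-x_l\|$ for all $i,l\ge0$.*
2. *For each profile $\psi$ there is $s\in[1,S]$ such that $\varphi(x_i,s\beta)=s\beta\,\psi(t_i/\beta)$ for all $i$, whenever $1\le|t_l|/\beta\le17$ for some $l$.*

*Proof.* Take $K=13n^2d$ unit vectors $u_k$, any $d$ of them linearly independent. Say that $u_k$ is *blind* to $z$ if $|\langle u_k,z\rangle|<\eta\|z\|$. By compactness, we can fix $\eta$ so that at most $d-1$ of them are blind to any $z$.

A mode is again a pair of an index and a profile. Number the modes $\mu=1,\dots,12K$. Fix $R>(17/\eta)^2$, and put $s_\mu=R^{2^\mu}$ and $S=\max s_\mu$. For $b>0$ let

$$\varphi(x,b)=\sum_\mu b\,\psi_\mu\big(s_\mu\langle u_\mu,x\rangle/b\big).$$

This has the required form. Indeed, $\psi_e(t)=\sum\lambda_q\sigma(t-\tau_q)$ with integers $\lambda_q$ and positive integers $\tau_q$. So $b\,\psi_e(t/b)=\sum\lambda_q\tau_q\,\sigma(t/\tau_q-b)$, and the integer coefficients are obtained by repeating units.

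Discard every $u_k$ that is blind to some $x_i-x_l$. This removes at most $(d-1)n^2$ vectors. Say that a remaining mode $\mu$ *clashes* if, for some mode $\nu\ne\mu$ and some $l,i\ge1$, the numbers $s_\mu|\langle u_\mu,x_l\rangle|$ and $s_\nu|\langle u_\nu,x_i\rangle|$ lie in a common interval $[b,17b]$ with $b>0$. Fix $l$ and $i$, and distinguish two cases.

- If $u_\nu$ is not blind to $x_i$, then $s_\mu/s_\nu$ is within a factor $17/\eta$ of $\|x_i\|/\|x_l\|$. This determines the nonzero integer $2^\mu-2^\nu$, and hence $\mu$.
- At most $12(d-1)$ modes $\nu$ have $u_\nu$ blind to $x_i$. For each of them, $s_\mu$ is within a factor $17/\eta$ of $s_\nu|\langle u_\nu,x_i\rangle|/\|x_l\|$, which again determines $\mu$.

So at most $n^2(12d-11)$ modes clash. Discard their vectors too. In total we have removed at most $n^2(13d-12)<K$ vectors. Let $u$ be a remaining one.

The first claim holds by construction. For the second, let $\mu$ be the mode of $(u,\psi)$, and put $s=s_\mu$ and $b=s\beta$. Then $s|t_l|\in[b,17b]$. A nonzero contribution from another mode at any $x_i$ would therefore be a clash. □

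*Proof of Theorem 2.* **The network.** Put $\Lambda=\sqrt d/\eta$ and $M=100S\Lambda$. For $b=(b_1,\dots,b_{n-1})$ define

$$G(x,b)=\|x\|_1+\sum_{j=1}^{n-1}\varphi(M^jx,b_j).$$

The term $\|x\|_1$ is a sum of $2d$ ReLUs. Write $G=P-N$, where $P$ and $N$ collect the units of each sign, and add the constant unit $\sigma(1)$ to both. The network is

$$f=cP+c'N=cG+(c+c')N.$$

It has plain sharing, width $O(n^3d)$, and parameters $b_1,\dots,b_{n-1},c,c'$.

Apply Lemma 3 to the nonzero points of the sample, and identify each $x_i$, including $x_0=0$, with $t_i$. Lipschitz constants below refer to this finite subset of the line. The function $t_i\mapsto\|x_i\|_1$ is $\Lambda$-Lipschitz.

We choose the $b_j$ in stages. By homogeneity of $\varphi$, stage $j$ can add the term $s\beta\,\psi(\cdot/\beta)$ for any profile $\psi$ and any $\beta$ allowed by Lemma 3. Here $s\in[M^j,SM^j]$ is determined by $j$ and $\psi$.

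**Fitting one more point.** Let $r$ be the residual before stage $j$, that is, the target for $G$ minus the terms chosen so far. Suppose that $r$ is $(M^j/4)$-Lipschitz, and that it vanishes at $0$ and on a block of consecutive points.

Let $t$ be adjacent to the block, and let $t'$ be its neighbor in the block. If $t=0$, it joins the block without using a stage. Otherwise, by symmetry, let $t>0$. Use the profile $\pm\psi_1$ if $t'<t$ and $\pm\psi_2$ if $t'>t$, with the sign of $r(t)$. Put

$$h=|r(t)|/s\le\tfrac14\min\{t,|t-t'|\}.$$

In the first case take $\beta=t-h$, so that $t/\beta\in[1,4/3]$. In the second take $\beta=(t+h)/4$, so that $t/\beta\in[16/5,4]$. Either way, the new term equals $r(t)$ at $t$ and vanishes at $0$ and on the block. The new residual has Lipschitz constant at most $M^j/4+15SM^j\le M^{j+1}/4$. So the step can be repeated.

**Samples that avoid the origin.** Set $c'=-c$ and $y_0=0$. Let $L$ be the Lipschitz constant of $t_i\mapsto y_i$ for $0\le i\le n$. If $L=0$, take $c=0$. Otherwise we choose $c\ne0$ and make $G$ fit the target $y/c$.

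Suppose first that $|y_i|\ge L|t_i|/10$ for some $i\ge1$. Put $c=y_i/\|x_i\|_1$, so that $|c|\ge L/(10\Lambda)$. The residual $y/c-\|x\|_1$ vanishes at $0$ and at $t_i$. It is $11\Lambda$-Lipschitz, and $11\Lambda\le M/4$. The $n-1$ stages now fit the other $n-1$ points.

Suppose instead that $|y_i|\le L|t_i|/10$ for all $i$. Choose adjacent points $t,t'$ at which the slope $L$ is attained. Let $x,x'$ be their inputs and $y,y'$ their labels. Then $|t'-t|\le(|t|+|t'|)/10$, so by symmetry we may assume that $0<t<t'\le11t/9$.

Use $\psi_3$ in stage 1, and solve

$$c\big(\|x\|_1+s(t-3\beta)\big)=y,\qquad c\big(\|x'\|_1+s(t'-3\beta)\big)=y'.$$

Since $s\ge100\Lambda$, the difference of these equations determines $c$ and gives $|c|\ge L/(2s)$. The first equation then determines $\beta$, and

$$|3\beta-t|\le\frac{\Lambda t+|y/c|}{s}\le\frac t{100}+\frac t5<\frac t4.$$

Thus $t/\beta$ and $t'/\beta$ lie in $[2,16]$, where $\psi_3$ has the form we assumed. Stage 1 has fit both points. The residual has Lipschitz constant at most $2s+\Lambda+15s\le M^2/4$, and the remaining $n-2$ stages fit the rest.

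**Samples that contain the origin.** Write the sample as $x_0=0,x_1,\dots,x_{n-1}$, and set $c'=y_0-c$. When all $b_j>0$, we have $G(0,b)=0$ and $N(0,b)=1$, so $f(0)=y_0$.

Let $\Gamma(b)=(G(x_i,b))_{i\ge1}$. We first find a zero of $\Gamma$ near which $\Gamma$ is injective. Run the stages with target zero, starting from the block $\{0\}$. Move outward through the positive points, and then symmetrically through the negative points. Consider a step from $t'$ to $t$ at stage $j$, with $0\le t'<t$.

- If $t>4t'$, use $\psi_3$ with $\beta=(t-r(t)/s)/3\in[t/4,5t/12]$. This fits $t$. We have $\beta>t'$ and $t/\beta\in(2,4]$, and the Lipschitz bound is maintained as before.
- If $t\le4t'$, then $t'$ was fit at stage $j-1$. The term added there is affine on $[t',4t']$ with slope of magnitude at least $M^{j-1}$. This exceeds the Lipschitz constant of the residual before that stage, so $r(t)\ne0$. Use the ordinary step, which now has $t'<\beta<t$.

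We obtain $b^*$ with positive entries and $\Gamma(b^*)=0$. Because the inequalities are strict, two properties hold for all $b$ near $b^*$. The $j$-th term vanishes at the points fit before stage $j$, and its value at the point fit in stage $j$ is a nonconstant affine function of $b_j$. So $\Gamma$ is triangular and injective near $b^*$.

By invariance of domain, $\Gamma$ maps a small closed ball $B$ around $b^*$ homeomorphically onto a neighborhood of $0$. For large $c$, the map

$$b\mapsto\Gamma^{-1}\Big(\big((y_i-y_0N(x_i,b))/c\big)_{i\ge1}\Big)$$

is therefore a continuous map from $B$ to itself. By Brouwer's theorem it has a fixed point, and there $f(x_i)=y_i$ for all $i$. □

## C PROOF OF THEOREM 3

**Lemma 4.** *Let $X\subset\mathbb{R}^d$ be finite, with affine hull of dimension $k\ge0$. There is an affine function $g$, nonzero on $X$, such that $\{x\in X:g(x)>0\}$ consists of exactly $k+1$ affinely independent points.*

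*Proof.* We use induction on $k$. For $k=0$ take $g=1$. Otherwise let $F$ be the set of points of $X$ on a facet of its convex hull. Choose an affine function $h$ that is zero on $F$ and positive on $X\setminus F$. The set $F$ has affine dimension $k-1$. Let $g_0$ be the function that induction provides for it.

For distinct $x,x'\in X\setminus F$, the equation $g_0(x)/h(x)=g_0(x')/h(x')$ is a nontrivial linear condition on $g_0$. After a small perturbation that preserves the signs on $F$, all these ratios are therefore distinct.

Choose $\lambda$ slightly below the largest ratio, and put $g=g_0-\lambda h$. This function is positive at $k$ affinely independent points of $F$ and at exactly one point outside the affine hull of $F$. It is negative on the rest of $X$. □

*Proof of Theorem 3.* We use induction on the size of the sample $X$, starting with the zero network for the empty sample. Let $k$ and $g$ be as in Lemma 4, and let $B$ be the set of points of $X$ where $g>0$. By induction, some network $f'$ fits $X\setminus B$ with at most $2(n-k-1)$ nonzero input weights and biases.

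Since $B$ is affinely independent, some affine function $\ell$ equals $y-f'$ on $B$. Choose $k$ coordinates onto which the affine hull of $X$ projects bijectively. Without changing their values on $X$, we may assume that $g$ and $\ell$ depend only on these coordinates.

For large $M$, the functions $Mg+\ell$ and $g$ have the same signs on $X$. Then

$$f=f'+\sigma(Mg+\ell)-\sigma(Mg)$$

equals $f'+\ell$ on $B$ and $f'$ on $X\setminus B$, so it fits $X$. The two new units have at most $2(k+1)$ nonzero input weights and biases. □

## D PROOF OF THEOREM 4

**Lemma 5.** *A continuous piecewise linear function with strictly alternating signs at $t_1<\dots<t_n$ has at least $n-2$ breakpoints in $(t_1,t_n)$.*

*Proof.* Its slope takes alternating signs at suitable points of the $n-1$ consecutive gaps. □

On a line, each unit contributes at most one breakpoint.

*Proof of Theorem 4.* **Part 1.** For a fixed sample, the map $\theta\mapsto(f_\theta(x_i))_i$ is locally Lipschitz. If $p<n$, its image has measure zero in $\mathbb{R}^n$.

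Each $a_j$ ranges over a subset of a linear subspace of dimension at most $p+1$. So any set of at most $\lfloor(d-1)/(p+1)\rfloor$ units is constant along some common line, for every $\theta$. By Lemma 5, alternating labels on that line require $n-2$ further units.

**Part 2.** Let $p_j$ be the number of trainable weights of unit $j$, and call the unit *flexible* if $p_j\ge2$. Let $\bar a_j$ be $a_j$ with its trainable entries replaced by zero.

For a flexible unit, define a linear subspace $L_j$ of inputs by setting to zero each coordinate whose input weight is trainable. If the bias is trainable, also impose $\langle\bar a_j,x\rangle=0$. Then $L_j$ has codimension at most $p_j$. On $L_j$ the unit is either constant in $x$ or a multiple of a fixed function.

List the flexible units in any order, and let $J$ be the longest initial segment with $\sum_{j\in J}p_j\le d-1$. Pick $u\ne0$ in $\bigcap_{j\in J}L_j$. Choose a compact interval $I\subset(0,\infty)$ of positive length on which $t\mapsto\sigma(t\langle\bar a_j,u\rangle-b_j)$ is affine for every unit with frozen bias. On the segment $\{tu:t\in I\}$, the units behave as follows.

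- Units in $J$ are affine, as are units whose input weights and bias are all frozen.
- A unit whose only trainable weight is its bias has a Lipschitz constant bounded independently of $\theta$.
- A unit whose only trainable weight is an input weight has the form $w_j\sigma(\alpha t-b_j)$, with $w_j$ and $b_j$ frozen. Either it is affine on $I$, or $|\alpha|\le|b_j|/\min I$.

Hence $f_\theta(tu)=h(t)+e(t)$ on $I$, where all breakpoints of $h$ come from flexible units outside $J$. After moving a constant into $h$, we have $|e|\le C$ for some $C$ independent of $\theta$.

Place $n$ points on the segment with alternating labels $\pm(C+1)$. If $f_\theta$ fits them, then $h$ alternates in sign. By Lemma 5, at least $n-2\ge1$ flexible units lie outside $J$. The units of $J$ and the next flexible unit have at least $d$ parameters together. At least $n-3$ others have two or more each. So $p\ge d+2(n-3)$.

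If all frozen input weights are zero, place alternating labels on the $k$-th coordinate axis. At least $n-2$ units must have a trainable weight on coordinate $k$. Summing over $k$ gives $p\ge(n-2)d$.

**Part 3.** Take $x_i=ie_1$ and $y_i=(-1)^i$. By Lemma 5, at least $n-2$ units have a breakpoint in $(1,n)$ along this axis. Each of them has a nonzero first input weight and a nonzero bias. □
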